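# Transformation Synchronization with Weak Learned Scores: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Aligning a collection of scans requires recovering their poses from relative transformations, many of which are wrong. If the errors may be arbitrarily correlated, recovery can be guaranteed only when the correct measurements form a majority of every cut of the measurement graph. Learned methods try to pass this limit by scoring each measurement with a classifier, but they have come without guarantees. We show that a classifier only slightly better than a coin flip is enough. On every graph, and against adversarial outliers, a polynomial-time algorithm recovers all poses exactly once every cut with $c$ edges contains $\sqrt c$ correct measurements, up to a polylogarithmic factor. Without this condition, the algorithm still returns only correct measurements, and we bound the number that it leaves unresolved. The exponent $1/2$ in this bound is optimal under the planted clique hypothesis. The results cover finite groups and rational matrix groups of fixed dimension, including rigid transformations.

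## 1. Introduction

Transformation synchronization is the task of computing one pose per scan from estimated transformations between pairs of scans. It is a basic step in geometry reconstruction, structure from motion and shape matching. The main tool for rejecting wrong estimates is cycle-consistency: correct transformations compose to the identity around every cycle.

However, cycle-consistency has a hard limit. If half of the measurements across a cut are wrong, they may all agree on the same wrong placement of one side. Guarantees therefore assume either that outliers are a minority or that they are random. Huang et al. [13] observed that neither assumption fits scan matching, where most estimates can be wrong and the errors are strongly correlated. They proposed to learn a score for each estimate from the scans themselves, and reported large empirical gains. Their exact recovery condition, though, concerns only an unlearned scheme with few outliers. This leaves a basic question open. Can an imperfect learned score overcome a majority of correlated outliers, and how large can that majority be?

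In this paper, we answer this question for a classifier that labels each edge correctly with probability at least $(1+\varepsilon)/2$, given all the other labels. Such a classifier is useless as a filter. At 51% accuracy, discarding the rejected edges improves the odds of an inlier by a factor of about 1.04. Nevertheless, we give a polynomial-time algorithm that recovers the poses exactly whenever every cut satisfies

$$
\#\text{inliers in the cut}\ \ge\ \frac{\mathrm{polylog}}{\varepsilon}\,\sqrt{\#\text{edges in the cut}}.
$$

The graph is arbitrary, and so are the positions and values of the outliers. The classifier may even be systematically wrong on $\sqrt c$ edges of every cut of size $c$. For example, among $n$ scans matched in all pairs, $\sqrt n\,\mathrm{polylog}(n)/\varepsilon$ correct matches per scan suffice if they form an expander. This holds even when nearly all the other matches support one false reconstruction.

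The recovery condition follows from a stronger theorem that assumes nothing about where the inliers lie. We show that the square root in that theorem cannot be improved in polynomial time under the planted clique hypothesis. With unlimited time, logarithmically many inliers per cut suffice, however many outliers there are.

## 2. Related Works

Existing recovery guarantees fall into two groups. The first allows adversarial outliers and requires them to be a minority, as in semidefinite programming [12], truncated least squares [13], cycle-edge message passing [19] and depth descent [22]. The second allows a majority of outliers but draws them independently from a fixed distribution [3, 4, 14, 27]. Learned methods [8, 13, 24] are designed for data that satisfy neither assumption. To our knowledge, no earlier result guarantees recovery from an adversarial majority by means of weak scores.

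Our work is also related to algorithms with noisy predictions [1, 6, 7]. There a prediction reports the value of a variable in a good solution, and the goal is an approximation ratio. Our scores report only whether a constraint holds, and the goal is exact identification.

The closest results concern semi-random models. When all measurements equal the identity, our problem becomes correlation clustering with noisy labels. Mathieu and Schudy [21] recover clusters of size about $\sqrt n$ on the complete graph. Makarychev, Makarychev and Vijayaraghavan [20] approximate the clustering cost on arbitrary graphs, and obtain approximate recovery under further structural assumptions. Guruswami et al. [11] treat randomly corrupted binary parity constraints on arbitrary graphs. They use expander decomposition and relative spectral approximation to identify the corrupted constraints after discarding a small fraction.

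We borrow from all three. Our first step uses a lifted program as in [12], analyzed by a uniform noise bound in the spirit of [9, 20]. We use ball growing [18] as it is used for unique games [10]. We also use expander splitting [15], resistance-based concentration [11, 25] and strong components [2]. The new step is a purification procedure that turns a mostly correct edge set into an entirely correct one. It allows scans to be merged without accumulating errors.

## 3. Problem Statement and Approach Overview

This section describes the model (Section 3.1) and outlines the algorithm (Section 3.2).

### 3.1. Problem Statement

Let $G=(V,E)$ be a connected multigraph without loops, with $n\ge2$ vertices and $m\ge n$ edges. Each vertex $i$ has an unknown pose $T_i^\star$ in a group $\Gamma$. Each edge $e=(i,j)$ carries a measurement $T_e\in\Gamma$, and carries $T_e^{-1}$ when traversed backwards. The edge is an *inlier* if $T_eT_i^\star=T_j^\star$, and an *outlier* otherwise. Let $I$ be the set of inliers. Put $y_e=1$ on $I$ and $y_e=-1$ elsewhere.

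A spanning tree of inliers determines the poses up to a common right factor, which is all that can be recovered. Our goal is therefore to find inliers that connect as much of $G$ as possible.

For $S\subseteq V$, let $\partial S$ be the set of edges leaving $S$. Given $\beta\ge0$, define, for a set $S$ and a partition $\mathcal P$ of $V$,

$$
b(S)=\sqrt{|\partial S|}+\beta|\partial S|,\qquad b(\mathcal P)=\sum_{S\in\mathcal P}b(S).
$$

We write $I(\mathcal P)$ for the set of inliers that join different parts of $\mathcal P$.

**Scores.** An adversary fixes the graph, the poses, the measurements and a set $B\subseteq E$ of edges on which the classifier may behave arbitrarily. Random scores $s_e\in\{\pm1\}$ are then drawn. We assume that

$$
\Pr[\,s_e=y_e\mid s_f,\ f\ne e\,]\ge\tfrac{1+\varepsilon}{2}\quad\text{for all }e\notin B, \tag{1}
$$

$$
|B\cap\partial S|\le b(S)\quad\text{for all }S\subseteq V. \tag{2}
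$$

The algorithm receives $G$, the measurements, the scores, $\varepsilon\in(0,1]$ and $\beta$. The main case is $\beta=0$.

The accuracy in (1) may vary from edge to edge in an unknown way. It may also depend on hidden properties of the scans, provided that given those properties the scores are independent and have accuracy at least $(1+\varepsilon)/2$. A real score $c_e\in[0,1]$ is covered if its conditional mean is at least $t+\varepsilon$ on inliers and at most $t-\varepsilon$ on outliers, for a known $t$. In that case we draw $s_e$ with mean $c_e-t$.

### 3.2. Approach Overview

The algorithm grows a forest of verified inliers and treats each tree as one rigid node. Each round has three parts. A *classification layer* combines a small sample of the scores with cycle-consistency, and labels almost all edges between nodes correctly. A *purification module* removes every outlier that remains among the accepted edges, while keeping more than half of the inliers. The surviving edges are then used to merge nodes.

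The scores enter as *signed* weights, so agreeing with a rejected edge is penalized. A false reconstruction supported by many outliers thus receives a negative expected score. Only the fluctuations of that score can mislead us, and they are of square-root size.

## 4. Approach

This section describes the algorithm for a finite group of order $q$. All proofs are deferred to the appendix. We set

$$
\ell=\lceil\log_2(2mq)\rceil,\qquad \lambda=\frac{10^6\,\ell^{5/2}}{\varepsilon},\qquad p=\frac1{4\ell^2},\qquad \gamma=\frac1{1152\,\ell^2}.
$$

"With high probability" means with failure probability at most $\ell\,2^{-8\ell}$, conditionally on the execution so far.

### 4.1. Classification Layer

**Nodes.** Let $\Phi$ be the current forest and let $\mathcal P$ be its partition of $V$ into components, which we call nodes. Fix a root in each node, and let $A_i$ be the composite measurement along $\Phi$ from the root to $i$. For an edge $e=(i,j)$ from node $u$ to node $v\ne u$, put $\tilde T_e=A_j^{-1}T_eA_i$. Write $T_v^\star$ for the pose of the root of $v$. If $\Phi\subseteq I$, then $e$ is an inlier exactly when $\tilde T_eT_u^\star=T_v^\star$. The degree $\Delta_v=|\partial v|$ and the quantity $b(v)$ are always computed in $G$.

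**Batches.** Initially all edges are *unspent*. To draw a batch, we select each unspent edge of $G$ independently with probability $p$, read the scores of the selected edges, and mark them as spent. Scores are read in no other way.

**Semidefinite program.** The layer $\mathrm{Classify}(W,\Omega)$ takes a set $W$ of unspent edges between nodes and a label set $\Omega$. Either $\Omega=\Gamma$, or $\Omega=\{1\}$ and all measurements are treated as the identity. The variable is a symmetric matrix $X$ indexed by $\mathcal P\times\Omega$. For an edge $e$ from $u$ to $v$, let

$$
x_e(X)=\sum_{a\in\Omega}X_{(v,\tilde T_ea),(u,a)}. \tag{3}
$$

The layer draws a batch, with indicators $\chi_e$, and considers the program

$$
\begin{aligned}
\text{maximize}\quad&\frac1p\sum_{e\in W}\chi_e s_e\,x_e(X)\\
\text{subject to}\quad&X\succeq0,\quad X\ge0\text{ entrywise},\\
&\text{each block }X_{vv}\text{ is diagonal with trace }1.
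\end{aligned} \tag{4}
$$

It computes a feasible $\hat X$ within $\varepsilon/10$ of the optimum and returns $\{e\in W:x_e(\hat X)\ge1/2\}$. The ellipsoid method does this in polynomial time. Indeed, the feasible set is bounded and has an explicit relative interior point, with diagonal blocks $\mathrm{Id}/|\Omega|$ and all other entries $1/(2|\Omega|^2)$.

The layer labels all of $W$, including the edges whose scores it has not read. An edge is *misclassified* if it is a returned outlier or a rejected inlier.

**Proposition 1.** *Suppose $\Phi\subseteq I$. Let $W$ consist of the unspent edges that join two different nodes of degree at least $\lambda^2$. With high probability, $\mathrm{Classify}(W,\Gamma)$ misclassifies at most $\lambda b(\mathcal P)/\ell$ edges.*

### 4.2. Purification Module

The module receives the set $F_0$ returned in Proposition 1. It starts from the set $F$ of unspent edges of $F_0$, viewed as a graph on the nodes, and only deletes edges. Throughout, it uses the fixed weights $\mu_v=\deg_{F_0}(v)+\lambda b(v)$. It has three operations.

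**Cycle pruning.** Grow a breadth-first ball in $F$ until the number of edges leaving it is at most $1/8$ of the number inside it. Set the ball aside and continue on the remaining nodes. In each ball, propagate poses from the center along the breadth-first tree.

If an edge inside a ball disagrees with these poses, delete it together with the two tree paths from its ends to the center, and start the operation again. When no edge disagrees, delete the edges between balls. All remaining edges now agree with one assignment of poses, so the following property holds.

> **(C)** No outlier of $F$ has its ends joined by a path of inliers of $F$.

Later deletions preserve (C).

**Splitting.** We require each component $U$ of $F$ to satisfy

$$
\sum_{(u,v)\in F[U]}(f_u-f_v)^2\ \ge\ \gamma\,\min_{c\in\mathbb R}\sum_{v\in U}\mu_v(f_v-c)^2\qquad\text{for all }f\in\mathbb R^U. \tag{5}
$$

Since $\mu_v\ge\deg_F(v)$, Cheeger's inequality [5] shows that any $f$ violating (5) has a threshold cut $(S,U\setminus S)$ with at most $\sqrt{2\gamma}\,\min\{\mu(S),\mu(U\setminus S)\}$ edges. Here $\sqrt{2\gamma}=1/(24\ell)$. We delete such cuts until (5) holds.

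**Filtering.** Call $\mathrm{Classify}(F,\{1\})$, and replace $F$ by the returned edges that are still unspent. The point of this step is that its error bound has no additive term.

**Proposition 2.** *Suppose $F$ satisfies (C) and (5) and contains $\nu$ outliers. With high probability, $\mathrm{Classify}(F,\{1\})$ misclassifies at most $\nu/2$ edges.*

The module prunes cycles once. It then splits and filters $\ell$ times, and finally splits once more.

**Proposition 3.** *Suppose $\Phi\subseteq I$, $|F_0|>100\lambda b(\mathcal P)$, and the conclusions of Propositions 1 and 2 hold for all calls in the round. Then the final set $F$ has the following properties.*

1. *It contains only inliers.*
2. *Each of its components with more than one node is $100\ell$-edge-connected.*
3. *It omits at most $14\lambda b(\mathcal P)+|F_0|/4$ of the inliers of $F_0$ that are still unspent.*

### 4.3. Recurrent Merging

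**Algorithm 1.** Start with $\Phi=\emptyset$ and repeat the following round at most $\ell$ times.

1. Form $\mathcal P$ and $W$ as in Proposition 1, and set $F_0=\mathrm{Classify}(W,\Gamma)$.
2. If $|F_0|\le100\lambda b(\mathcal P)$, stop.
3. Purify $F_0$, and add a spanning forest of the resulting graph on the nodes to $\Phi$.

The output is $\Phi$.

## 5. Theoretical Results

Section 5.1 states the recovery guarantees, and Section 5.2 examines how far they can be improved. We have not optimized the constants.

### 5.1. Recovery Guarantees

**Theorem 1.** *Let $\Gamma$ be a finite group of order $q$, and assume (1) and (2). Put $\Lambda=409\lambda=O(\varepsilon^{-1}\log^{5/2}(mq))$. Algorithm 1 runs in time polynomial in $m$ and $q$. With probability at least $1-1/(2m)$, its output $\Phi$ and the partition $\mathcal P$ into components of $\Phi$ satisfy*

$$
\Phi\subseteq I\qquad\text{and}\qquad |I(\mathcal P)|\le\Lambda\sum_{S\in\mathcal P}\Big(\sqrt{|\partial S|}+\beta|\partial S|\Big). \tag{6}
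$$

*In particular, on this event all poses are recovered exactly if*

$$
|I\cap\partial S|>2\Lambda\,b(S)\qquad\text{for all }\emptyset\ne S\subsetneq V. \tag{7}
$$

For $\beta=0$ and a graph with minimum cut $K$, condition (7) holds as soon as the inliers make up more than a $2\Lambda/\sqrt K$ fraction of every cut.

The next theorem treats continuous groups. Elements of $SE(d)$ are written as $(d+1)\times(d+1)$ homogeneous matrices.

**Theorem 2.** *Fix $d$, and assume (1) and (2). In each of the following settings, the conclusions of Theorem 1 can be achieved with probability at least $1-1/m$.*

*(a) The measurements are invertible $d\times d$ matrices with $\tau$-bit rational entries. Here $\Lambda=O_d(\varepsilon^{-1}\log^{5/2}(m\tau))$, and the time is polynomial in $m$ and $\tau$.*

*(b) The group is $SE(d)$, and the true translations have length at most $1$. Inliers may be noisy: the error $\|T_eT_i^\star-T_j^\star\|_F$ is at most $\delta$ for $e\in I$ and at least $\sigma$ for $e\notin I$, where $\sigma\le1$ and $\delta\le\sigma/(50m^4)$ are known. Here $\Lambda=O_d(\varepsilon^{-1}\log^{5/2}(m/\sigma))$, and the time is polynomial in the input length and $1/\sigma$. After aligning each root, every pose propagated along $\Phi$ has error at most $n\delta$.*

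Part (a) includes rotations, rigid transformations and similarities. It allows outliers that are arbitrarily close to correct.

### 5.2. Analysis of Results

**Optimality of the exponent.** The planted clique hypothesis states that, for $k\le N^{1/2-\Omega(1)}$, no randomized polynomial-time test distinguishes $G(N,1/2)$ from the same graph with a planted $k$-clique with error $o(1)$.

**Proposition 4.** *Fix $0<\alpha<1/2$. Under this hypothesis, no algorithm running in time polynomial in $m$ and $q$ outputs, on every instance and with probability $1-o(1)$, a forest $\Phi\subseteq I$ with*

$$
|I(\mathcal P)|\le m^{o(1)}\sum_{S\in\mathcal P}|\partial S|^{1/2-\alpha}.
$$

*This holds even for independent scores with $\varepsilon=1/3$ and $B=\emptyset$.*

This lower bound concerns the general guarantee (6). We do not prove a separate lower bound for its special case (7).

**Unlimited computation.** The square root is a computational barrier. Statistically, the number of outliers hardly matters.

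**Proposition 5.** *Let $\Gamma$ be any group, and assume (1) with $B=\emptyset$. Suppose $(V,I)$ is $2\lceil12\varepsilon^{-2}\ln m\rceil$-edge-connected. With probability at least $1-1/m$, the true poses are, up to a common right factor, the only poses that maximize the total score of the satisfied edges.*

**The role of signed weights.** Reweighting with nonnegative weights corresponds to minimizing a sum of losses $\phi(s_e,\text{residual}_e)$ that are nondecreasing in the residual. No choice of $\phi$ achieves Theorem 1.

To see this, join two scans by $a$ inliers and $a'$ identical outliers, and let the scores be independent with accuracy exactly $(1+\varepsilon)/2$. Fix a ratio $a'/a>(1+\varepsilon)/(1-\varepsilon)$ and let $a\to\infty$. With probability tending to one, the outliers outnumber the inliers among the edges of each score. The wrong pose then has no larger loss than the true pose, for every $\phi$.

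## 6. Conclusions

We have shown that a weak classifier changes what transformation synchronization can tolerate. The number of inliers needed in a cut falls from half of its size to about the square root of its size, on every graph and for arbitrarily correlated outliers.

Several questions remain. Our algorithm is polynomial but not practical, and for matrix groups its exponent grows with the dimension. Theorem 2(b) needs a polynomial gap between inlier and outlier errors. Conditions (1) and (2) are assumptions on a trained classifier, and we have not tested them on data. Finally, the example in Section 5.2 suggests letting learned weighting modules produce negative weights.

## A. Overview

Section B.1 gives two lemmas about a single call of the classification layer. Sections B.2 to B.5 prove Propositions 1–3 and Theorem 1. Section B.6 treats continuous groups. Sections B.7 and B.8 prove Propositions 4 and 5.

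## B. Proofs

### B.1. Key Lemmas

Fix a call $\mathrm{Classify}(W,\Omega)$ and condition on the execution before it. Write a feasible $X$ as the Gram matrix of vectors $z_{v,a}$, and let $Z_v$ be the matrix with rows $z_{v,a}$. Let $\Pi_e$ be the permutation matrix of $a\mapsto\tilde T_ea$. Then

$$
x_e(X)=\langle Z_v,\Pi_eZ_u\rangle,\qquad \|Z_v\|_F=1,\qquad\|\Pi_e\|\le1. \tag{8}
$$

Together with $X\ge0$, this gives $0\le x_e(X)\le1$.

Put $r_e=|\mathbf 1_I(e)-x_e(\hat X)|$ for $e\in W$. A misclassified edge has $r_e\ge1/2$, so at most $2\|r\|_1$ edges are misclassified.

**Lemma B.1.** *Suppose some feasible $X^\star$ has $x_e(X^\star)=\mathbf 1_I(e)$ for all $e\in W$. Then there are independent mean-zero variables $\zeta_e$, with $|\zeta_e|\le8\ell^2$ and $\mathbb E\zeta_e^2\le4\ell^2$, such that*

$$
\varepsilon\|r\|_1\le2\sum_{e\in B\cap W}r_e+\Big|\sum_{e\in W}\zeta_e\big(x_e(X^\star)-x_e(\hat X)\big)\Big|+\frac{\varepsilon}{10}. \tag{9}
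$$

*Proof.* No score in $W$ has been read. Reveal the scores in $W\setminus B$ one at a time. Let $\pi_e$ be the probability that $s_e=y_e$, given everything revealed earlier. By (1), $\pi_e\ge(1+\varepsilon)/2$.

If $s_e=y_e$, set $\xi_e=1$ with probability $(1+\varepsilon)/(2\pi_e)$. In all other cases, and for all $e\in B$, set $\xi_e=-1$. The $\xi_e$ are independent of each other and of the batch. They satisfy $\xi_e\le s_ey_e$, and $\mathbb E\xi_e=\varepsilon$ outside $B$.

We have $x_e(X^\star)-x_e(\hat X)=y_er_e$. Near-optimality of $\hat X$ therefore gives

$$
\frac{\varepsilon}{10}\ \ge\ \sum_e\frac{\chi_e}{p}s_ey_er_e\ \ge\ \sum_e\frac{\chi_e\xi_e}{p}r_e .
$$

Define $\zeta_e=y_e(\chi_e\xi_e/p-\mathbb E\xi_e)$, so that $|\zeta_e|\le2/p$ and $\mathbb E\zeta_e^2\le1/p$. The last sum equals

$$
\varepsilon\|r\|_1-(1+\varepsilon)\sum_{e\in B\cap W}r_e+\sum_e\zeta_ey_er_e,
$$

and (9) follows. ∎

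**Lemma B.2.** *Let $M_e$ be fixed symmetric matrices of order at most $nq$. Suppose $\|M_e\|\le\rho$ and $\|\sum_eM_e^2\|\le\rho$, where $\rho\ell^3\le1$. Then $\|\sum_e\zeta_eM_e\|\le40\sqrt{\rho\ell^3}$ with probability at least $1-2^{-8\ell}$.*

*Proof.* We use the matrix Bernstein inequality [26]. For independent mean-zero symmetric matrices $Y_e$ of order $N$, with $\|Y_e\|\le a$ and $\|\sum\mathbb EY_e^2\|\le w$, it states that

$$
\Pr\Big[\big\|\textstyle\sum Y_e\big\|\ge t\Big]\le2N\exp\Big(-\dfrac{t^2/2}{w+at/3}\Big).
$$

Take $a=8\ell^2\rho$, $w=4\ell^2\rho$ and $t=40\sqrt{\rho\ell^3}\le40$. The right side is at most $2^\ell e^{-7\ell}\le2^{-8\ell}$. ∎

### B.2. Proof of Proposition 1

We may assume $W\ne\emptyset$, so $b(\mathcal P)\ge1$. Let $X^\star$ be the outer product of the indicator vector of $\{(v,T_v^\star):v\in\mathcal P\}$ with itself. It satisfies the hypothesis of Lemma B.1. We bound the noise uniformly over feasible $X$, treating each degree scale separately.

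Let $W_t$ be the set of edges of $W$ whose smaller end degree lies in $[2^t,2^{t+1})$. At most $\ell$ of these sets are nonempty, and each nonempty one has $2^t>\lambda^2/2\ge\ell^3$. Let $V_t=\{v:\Delta_v\ge2^t\}$. Assigning each edge to its end of smaller degree gives $|W_t|\le2^{t+1}|V_t|$. For $v\in V_t$ put $w_v=\deg_{W_t}(v)+2^t$. Then $\sum_vw_v\le5\cdot2^t|V_t|$.

For $e=(u,v)\in W_t$, let $M_e$ have the block $\Pi_e/(2\sqrt{w_uw_v})$ in position $(v,u)$, its transpose in position $(u,v)$, and zeros elsewhere. Then $\|M_e\|\le2^{-t}$. The matrix $\sum_eM_e^2$ is block diagonal, and its block at $v$ has norm at most $\deg_{W_t}(v)/(4w_v2^t)\le2^{-t}$.

Let $\bar Z$ stack the matrices $\sqrt{w_v}Z_v$ for $v\in V_t$. By (8) and Lemma B.2, except with probability $2^{-8\ell}$, every feasible $X$ satisfies

$$
\Big|\sum_{e\in W_t}\zeta_ex_e(X)\Big|=\Big|\Big\langle\bar Z,\sum_{e\in W_t}\zeta_eM_e\bar Z\Big\rangle\Big|\le40\,\ell^{3/2}2^{-t/2}\sum_vw_v\le200\,\ell^{3/2}2^{t/2}|V_t| .
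$$

Moreover,

$$
\sum_t2^{t/2}|V_t|\le\sum_v\ \sum_{t:\,2^t\le\Delta_v}2^{t/2}\le3.5\sum_v\sqrt{\Delta_v}.
$$

So with high probability $|\sum_{e\in W}\zeta_ex_e(X)|\le700\,\ell^{3/2}b(\mathcal P)$ for all feasible $X$.

By (2), $2|B\cap W|\le b(\mathcal P)$. Now (9) gives $\varepsilon\|r\|_1\le1402\,\ell^{3/2}b(\mathcal P)$, and hence $2\|r\|_1\le\lambda b(\mathcal P)/\ell$. ∎

### B.3. Proof of Proposition 2

Let $L_e$ be the Laplacian of the single edge $e$, and let $L=\sum_{e\in F}L_e$. Every node that meets $F$ has $\Delta_v\ge\lambda^2$, so $\mu_v\ge\lambda b(v)\ge\lambda^2$.

In each component, combine (5) with the inequality $(f_u-f_v)^2\le2(f_u-c)^2+2(f_v-c)^2$. For a single edge $e\in F$ this gives

$$
L_e\preceq\rho L,\qquad\text{where }\ \rho=\frac2{\gamma\lambda^2}=\frac{2304\,\varepsilon^2}{10^{12}\,\ell^3}. \tag{10}
$$

By (2), at most $b(v)\le\mu_v/\lambda$ edges of $B\cap F$ meet $v$. With $\eta=\varepsilon/100$, the same argument gives

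$$
\sum_{e\in B\cap F}L_e\preceq\frac{2}{\gamma\lambda}L\preceq\eta L. \tag{11}
$$

Let $M_e=L^{+/2}L_eL^{+/2}$, where $L^{+/2}$ is the square root of the pseudoinverse of $L$. These matrices are positive semidefinite, have norm at most $\rho$, and sum to a projection. Hence $\|\sum_eM_e^2\|\le\rho$. Since $40\sqrt{\rho\ell^3}\le\eta$, Lemma B.2 shows that with high probability

$$
-\eta L\preceq\sum_{e\in F}\zeta_eL_e\preceq\eta L. \tag{12}
$$

Let $X^\star_{uv}=1$ if $u$ and $v$ lie in the same component of $F\cap I$, and let $X^\star_{uv}=0$ otherwise. This matrix is feasible, and (C) gives $x_e(X^\star)=\mathbf 1_I(e)$ on $F$. So Lemma B.1 applies.

Every feasible $X$ has $\langle L_e,X\rangle=2(1-x_e(X))$. Also,

$$
\sum_{e\in F}(1-x_e(X^\star))=\nu,\qquad\sum_{e\in F}(1-x_e(\hat X))\le\nu+\|r\|_1 .
$$

Pairing (12) with $X^\star$ and with $\hat X$ bounds the noise term of (9) by $\eta(2\nu+\|r\|_1)$. Since $r_e\le(1-x_e(X^\star))+(1-x_e(\hat X))$, inequality (11) bounds $\sum_{e\in B\cap F}r_e$ by the same quantity. Therefore

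$$
\|r\|_1\le0.03\,(2\nu+\|r\|_1)+0.1,
$$

which gives $2\|r\|_1\le\nu/8+1/4$. For $\nu\ge1$ this is at most $\nu/2$. For $\nu=0$ it is less than $1$, so no edge is misclassified. ∎

### B.4. Proof of Proposition 3

The set $F_0$ contains $\nu_0\le\lambda b(\mathcal P)/\ell$ outliers. We count the losses in each operation.

*Cycle pruning.* After the first step, each growth step multiplies the number of edges inside a ball by more than $9/8$. So the radius is at most $1+\log_{9/8}m\le6\ell$. A disagreeing edge and its two tree paths comprise at most $13\ell$ edges. They form an inconsistent closed walk, so at least one of them is an outlier. These deletions therefore remove at most $13\ell\nu_0\le13\lambda b(\mathcal P)$ edges in total. At most $|F_0|/8$ edges lie between the final balls.

*Splitting.* The total weight of the nodes is $2|F_0|+\lambda b(\mathcal P)\le3|F_0|$. Pay for each cut by charging $\mu_v/(24\ell)$ to every node $v$ on its lighter side. Each charge at least halves the weight of the component of $v$, and components never grow. Since $\mu_v\ge\lambda^2$, a node is charged at most $\log_2(3m/\lambda^2)\le\ell$ times. All splitting steps together thus remove at most $|F_0|/8$ edges.

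*Filtering.* By Proposition 2, each step at least halves the number of outliers. Since $2^\ell>m$, none remains after $\ell$ steps. The number of rejected inliers is at most $\nu_0/2+\nu_0/4+\dots\le\nu_0$.

This proves properties 1 and 3. After the last splitting step, (10) holds for the final set $F$. Evaluate it at the indicator vector of a cut of a component, with $e$ crossing that cut. It shows that the cut has at least $1/\rho\ge100\ell$ edges, which is property 2. ∎

### B.5. Proof of Theorem 1

There are at most $\ell(\ell+1)\le2\ell^2$ calls of the layer. All other loops delete an edge in each iteration, so the running time is polynomial. Except with probability $2\ell^32^{-8\ell}$, every call whose hypotheses hold satisfies Proposition 1 or 2. We assume this from now on.

**Correctness.** By Proposition 3 and induction, $\Phi\subseteq I$ in every round. Put $k=100\ell$. Each node with more than one vertex induces a $k$-edge-connected subgraph of $(V,I)$. Indeed, a cut of a newly merged node either splits an old node, or separates whole old nodes and is crossed by at least $k$ edges of $F$.

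**Termination.** Let $J$ be the set of unspent edges of $I(\mathcal P)$ at the start of a round, and abbreviate $b=b(\mathcal P)$. A node with $\Delta_v<\lambda^2$ has $\Delta_v\le\lambda b(v)$, so $|J\setminus W|\le\lambda b$. Proposition 1 then gives

$$
|J\setminus F_0|\le2\lambda b,\qquad|F_0\setminus J|\le\lambda b. \tag{13}
$$

If the round does not stop, then $|J|\ge0.99|F_0|\ge99$. By Proposition 3, the corresponding set $J'$ in the next round satisfies

$$
|J'|\le16\lambda b+|F_0|/4\le0.41|F_0|\le|J|/2.
$$

So the stopping rule is triggered within $\ell$ rounds. In the final round, (13) gives $|J|\le102\lambda b$.

**Spent inliers.** It remains to compare $J$ with $I(\mathcal P)$. Starting from $(V,I)$, repeatedly split a set along a cut with fewer than $k$ inliers, until no such cut exists. Call the resulting sets *blocks*. They do not depend on the scores or the batches. A $k$-edge-connected set is never split, so each node lies inside a block. Hence there are at most $|\mathcal P|$ blocks, and at most $k|\mathcal P|$ inliers join different blocks.

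Imagine that the coins for $2\ell^2$ batches are tossed in advance, and let $R$ be the set of edges that none of them selects. Edges lie in $R$ independently, with probability at least $1-2\ell^2p=1/2$.

For integers $j\ge1$, a graph on at most $n$ vertices has at most $n^{2j}$ cuts of size at most $j$ times its minimum cut [16]. By Hoeffding's inequality, a cut of a block with at least $jk$ inliers has fewer than a quarter of them in $R$ with probability at most $e^{-jk/8}$. The probability that this happens for some cut of some block is at most

$$
n\sum_{j\ge1}n^{2(j+1)}e^{-jk/8}\le2^{-8\ell}.
$$

Suppose it does not happen. Summing over the cuts that separate a node from the rest of its block gives

$$
|I(\mathcal P)|\le k|\mathcal P|+4|R\cap I(\mathcal P)|\le k|\mathcal P|+4|J|.
$$

If $|\mathcal P|=1$, then (6) is trivial. Otherwise $b\ge|\mathcal P|$, because $G$ is connected. Since $k\le\lambda$, we obtain $|I(\mathcal P)|\le409\lambda b$. The total failure probability is at most $(2\ell^3+1)2^{-8\ell}\le1/(2m)$.

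Finally, if (7) holds and $|\mathcal P|\ge2$, then $|I(\mathcal P)|=\frac12\sum_{S\in\mathcal P}|I\cap\partial S|>\Lambda b$. This contradicts (6), so $\Phi$ is a spanning tree of inliers. ∎

### B.6. Proof of Theorem 2

**Part (a).** We reduce the measurements modulo a random prime. For the analysis, choose a rooted spanning tree in each component of $(V,I)$, and let $Q_i$ be the composite measurement from the root to $i$. An edge $e=(i,j)$ inside a component is an inlier exactly when $T_eQ_i-Q_j=0$. The entries of this difference have $O_d(n\tau)$ bits.

Call a prime *bad* if some measurement is undefined or singular modulo it, or if one of the nonzero differences vanishes modulo it. There are $O_d(m^2\tau)$ bad primes. Choose $P$ uniformly among the first $C_dm^3\tau$ primes larger than $m+1$. For a large enough constant $C_d$, it is bad with probability at most $1/(2m)$.

Suppose $P$ is not bad. Give vertex $i$ the pose $Q_ih\in GL_d(\mathbb F_P)$, where $h$ is drawn uniformly and independently for each component. An edge between components is satisfied with probability at most $1/(P-1)<1/m$. So some choice of these factors satisfies no such edge.

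The reduced instance thus has a ground truth whose inlier set is exactly $I$. We apply Theorem 1 to it, with $q\le P^{d^2}=(m\tau)^{O_d(1)}$.

**Part (b).** Write $|A|=\|A-\mathrm{Id}\|_F$. Left multiplication by an element of $SE(d)$ preserves Frobenius distances between matrices whose last row is $(0,\dots,0,1)$. Hence $|AA'|\le|A|+|A'|$ and $|A^{-1}|=|A|$. Right multiplication by an element with translation $t$ expands distances by at most $1+\|t\|$. In particular, conjugating by a true pose at most doubles $|\cdot|$.

The error of an edge $e=(i,j)$ equals $|(T_j^\star)^{-1}T_eT_i^\star|$, so errors are subadditive along paths. This gives the bound $n\delta$ on the propagated poses. For an edge between nodes, put $N_e=(T_v^\star)^{-1}\tilde T_eT_u^\star$. When $\Phi\subseteq I$, inliers have $|N_e|\le\delta':=n\delta$, and outliers have $|N_e|\ge\sigma-\delta'\ge\sigma/2$.

The measurements are used only in the first call of each round and in cycle pruning. We modify these two steps.

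*The first call.* Let $\Omega$ be a grid of matrices with last row $(0,\dots,0,1)$ that approximates every admissible pose within $\sigma/(16m^2)$. Set $q=|\Omega|=(m/\sigma)^{O_d(1)}$. Let

$$
\kappa(a,a')=\big(1+(4m/\sigma)^2\|a-a'\|_F^2\big)^{-1},
$$

and replace (3) by

$$
x_e(X)=\sum_{a,a'\in\Omega}\kappa(a',\tilde T_ea)\,X_{(v,a'),(u,a)}\ \ge0.
$$

The kernel $\kappa$ is a mixture of Gaussian kernels, so $\kappa(a,a')=\langle\psi(a),\psi(a')\rangle$ for unit vectors $\psi(a)$. The map $\psi(a)\mapsto\psi(\tilde T_ea)$ extends to a linear isometry. Let $\Pi_e$ be its compression to the span of $\psi(\Omega)$, which has dimension at most $q$. Put $Z_v=\sum_a\psi(a)z_{v,a}^{\top}$. Since $X_{vv}$ is diagonal with trace $1$, all of (8) holds.

Build $X^\star$ from the grid points $a_v$ nearest to the true poses. The distance $\|a_v-\tilde T_ea_u\|_F$ is at most $\sigma/(4m^2)$ for inliers and at least $\sigma/4$ for outliers. So $|x_e(X^\star)-\mathbf 1_I(e)|\le m^{-2}$. This adds at most $12\ell^2/m$ to the right side of (9). That amount is less than $1$, because $m\ge\lambda^2$ whenever $W\neq\emptyset$. The proof of Proposition 1 goes through with $1403$ in place of $1402$.

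*Cycle pruning.* First delete every edge for which $\tilde T_e$ has a translation longer than $3$. All such edges are outliers. Let $Q_v$ be the poses propagated from the identity at the center of a ball. Say that an edge disagrees if $\|\tilde T_eQ_u-Q_v\|_F>4n\delta'$.

A closed walk of at most $2n$ inliers has a composite $A$ with $|A|\le4n\delta'$. So every deleted walk still contains an outlier.

It remains to verify (C). Put $g_v=(T_v^\star)^{-1}Q_v$, whose translation has length at most $3n-1$. Every remaining edge has $\|N_eg_u-g_v\|_F\le4n\delta'$. For an inlier this gives $\|g_u-g_v\|_F\le7n\delta'$. If the ends of an outlier $e$ were joined by a path of inliers, we would get $\|N_eg_u-g_u\|_F\le7n^2\delta'$. Then $|N_e|\le21n^3\delta'<\sigma/2$, a contradiction.

The rest of the proof of Theorem 1 is unchanged. ∎

### B.7. Proof of Proposition 4

We use the padding idea of Kothari et al. [17]. Let $H$ be a graph on $N$ vertices, and let $k=\lceil N^{1/2-\alpha/2}\rceil$. Add $\lfloor N/k\rfloor$ disjoint $k$-cliques on new vertices. Join every other pair that involves a new vertex with probability $1/2$, and relabel all $n\le2N$ vertices at random.

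Let $G$ be the complete graph on these vertices, with $\Gamma=\mathbb Z_n$ and every measurement equal to $0$. A pair that is adjacent in the padded graph receives score $+1$ with probability $2/3$. All remaining scores are $-1$.

Suppose $H$ contains a planted $k$-clique. Give two vertices the same pose exactly when they lie in the same planted or added clique. The inliers are then the pairs inside these cliques. Given the cliques, the scores are independent and correct with probability $2/3$.

If $\Phi\subseteq I$, every part of $\mathcal P$ is a singleton or lies inside a clique. Since $|\partial S|\le|S|n$, the assumed guarantee gives $|I(\mathcal P)|\le n^{3/2-\alpha+o(1)}$. This is $o(|I|)$, because $|I|\ge N(k-1)/2$.

A clique with no part larger than $k/2$ contributes at least $k^2/4$ edges to $I(\mathcal P)$. So all but an $o(1)$ fraction of the cliques contain a part larger than $k/2$. The cliques are exchangeable, so the planted one contains such a part with probability $1-o(1)$.

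Now test whether some part is a clique of $H$ with more than $k/2$ vertices. With probability $1-o(1)$, the graph $G(N,1/2)$ has no such clique. The test therefore contradicts the hypothesis. ∎

### B.8. Proof of Proposition 5

Put $k=\lceil12\varepsilon^{-2}\ln m\rceil$. A $2k$-edge-connected graph contains $k$ edge-disjoint spanning trees [23]. Fix such trees in $(V,I)$.

Let $J$ be the set of edges satisfied by an assignment that is not equivalent to the truth. Then $J$ misses an edge of every tree. Choose a tree from which it misses the fewest edges, say $t\ge1$. Then $|I\setminus J|\ge tk$.

The remaining edges of this tree extend to a spanning forest of $(V,J)$ by adding at most $t$ edges. That forest determines $J$, which consists of the edges that lie within its components and agree with it. So at most $k\,m^t(m+1)^t\le m^{4t}$ sets $J$ have a given value of $t$.

For a fixed $J$, the score of the truth exceeds the score of $J$ by $\sum_{e\in I\triangle J}s_ey_e$. By the coupling in Lemma B.1 and Hoeffding's inequality, this sum is nonpositive with probability at most $e^{-\varepsilon^2tk/2}\le m^{-6t}$. A union bound gives a failure probability of at most $\sum_{t\ge1}m^{-2t}\le1/m$. ∎
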